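# A Short Convergence Proof for the Decomposition Method with Generalized Gradient Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** List proved that the decomposition method with generalized gradient selection solves convex quadratic problems that are decomposable by pairing. His proof counts indices near a hypothetical non-optimal limit point and assumes that small principal submatrices of the Hessian are positive definite. We give a short direct proof, based on one observation: a pair of indices that has been optimized cannot violate the optimality conditions again while its two gradient components keep their order. The proof applies to every even working set size and every positive semi-definite Hessian.

## 1 Introduction

Training a support vector machine (SVM) on $m$ points with labels $y\in\{\pm1\}^m$ amounts to solving

$$\min_x\ \tfrac12x^\top Qx-\sum_i x_i\quad\text{s.t. } 0\le x_i\le C,\quad y^\top x=0,$$

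where $Q$ is positive semi-definite and often too large to store. The decomposition method therefore optimizes at most $q$ variables at a time. Joachims [1] selects these variables by sorting the components of the gradient. Lin [2] proved convergence for this selection, and List [3] extended the selection and the proof to a class of problems with several equality constraints, which includes the $\nu$-SVM. Both proofs assume that

$$Q_{II}\text{ is positive definite whenever }|I|\le q. \tag{1}$$

Removing (1) is posed as an open problem in [3].

More is known for $q=2$. Keerthi and Gilbert [4] proved finite termination for a positive stopping tolerance, Lin [5] removed (1), and List and Simon [6] obtained convergence rates. The simplest proof known to us in this case is that of López and Dorronsoro [7]. It computes the gain of a two-variable step that is not clipped at a bound, limits the number of consecutive clipped steps, and passes to a convergent subsequence.

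For larger $q$, assumption (1) has been avoided by adding a proximal term [8], by relaxing the optimality conditions [9], or by using a different selection [10]. For the unmodified method with arbitrary $q$, the only proofs we know are the counting arguments of [2, 3].

### 1.1 Aim of this paper

We give a simpler proof of the main theorem of [3] (Theorem 2 there), and we do not assume (1). The idea is that some pair must be the most violating pair twice in any $m^2+1$ iterations. We show that its gradient components must meet or cross in between. Since the gradient eventually changes very little in $m^2$ iterations, the largest violation must have been small.

No subsequences, counts of dominating indices, or distinctions between clipped and unclipped steps are needed. Of our three lemmata, Lemma 1 is a standard type of bound on the optimality gap (compare [10]). Lemma 2 is the Taylor estimate that [3] credits to Braess, applied to the gradients instead of the iterates. The idea of using the order of the gradient components over a bounded number of iterations is Lin's [2]. Our contribution is Lemma 3 for arbitrary $q$, together with its use in place of the counting argument. No external results are used in the proofs.

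## 2 Definitions and Notations

### 2.1 Notations

We consider the problem $\mathcal P$:

$$\min_x\ f(x):=\tfrac12x^\top Qx+c^\top x\quad\text{s.t. } l\le x\le u,\quad Ax=d.$$

Here $Q\in\mathbb R^{m\times m}$ is symmetric positive semi-definite, $c,l,u\in\mathbb R^m$, $d\in\mathbb R^n$, and $A\in\mathbb R^{n\times m}$ has columns $A_1,\dots,A_m$. The feasible region is compact, and we assume it is non-empty. We write $f^*$ for the optimal value, $e_i$ for the unit vectors and $\|\cdot\|$ for the Euclidean norm.

### 2.2 Subproblems and Decomposition

Suppose that a *working set* $B(x)\subseteq\{1,\dots,m\}$ is assigned to each feasible $x$.

**Algorithm 1 (Decomposition Method).** Start from a feasible $x^0$. For $k=0,1,\dots$:

1. Put $B^k:=B(x^k)$, and stop if $B^k=\emptyset$.
2. Let $x^{k+1}$ be any minimizer of $f$ among the feasible points that agree with $x^k$ outside $B^k$.

The minimization in step 2 is the *subproblem*. Since $x^k$ is feasible for it, the values $f(x^k)$ are non-increasing. We abbreviate $g^k:=\nabla f(x^k)$.

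## 3 Gradient Selection

### 3.1 KKT-violating pairs

**Definition 1 ([3]).** $\mathcal P$ is *decomposable by pairing* if, for families of columns of $A$, pairwise linear independence implies linear independence.

Grouping proportional columns then splits the indices into *classes* $I_1,\dots,I_s$. There are linearly independent vectors $a_1,\dots,a_s$ and scalars $\lambda_i\ne0$ with $\lambda_iA_i=a_r$ for $i\in I_r$. We write $i\sim j$ if $i$ and $j$ lie in the same class.

The selection of [3] compares the numbers $\lambda_i\nabla f(x)_i$. An index $i$ is a *top candidate* if its bounds allow $x_i/\lambda_i$ to decrease, and a *bottom candidate* if they allow it to increase.

Take the $x_i/\lambda_i$ as new variables. The problem keeps its form, with columns $\lambda_iA_i$ and partial derivatives $\lambda_i\nabla f(x)_i$. The candidates and the subproblems are unchanged. Hence **we may and do assume that all $\lambda_i=1$**, so that $A_i=a_r$ for $i\in I_r$. For the rescaled problem, put $D:=\sum_i(u_i-l_i)$ and let $L>0$ be an upper bound on the eigenvalues of $Q$.

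**Definition 2.** The set of *violating pairs* at a feasible $x$ is

$$\mathcal C(x):=\{(i,j)\mid i\sim j,\ \ x_i>l_i,\ \ x_j<u_j,\ \ \nabla f(x)_i>\nabla f(x)_j\}.$$

The *violation* of such a pair is $\nabla f(x)_i-\nabla f(x)_j$. We denote the largest violation by $v(x)$, with $v(x):=0$ if $\mathcal C(x)=\emptyset$.

**Lemma 1.** *Every feasible $x$ satisfies $f(x)-f^*\le D\,v(x)$.*

*Proof.* Let $x^*$ be optimal, $w:=x-x^*$ and $g:=\nabla f(x)$. By convexity, $f(x)-f^*\le g^\top w$. Since $Aw=0$ and the $a_r$ are linearly independent, $w$ sums to zero on each class.

Consider a class $I_r$ on which $w$ does not vanish. Among its indices with $w_j<0$, choose $j$ with the smallest $g_j$. Then

$$\sum_{i\in I_r}g_iw_i=\sum_{i\in I_r}(g_i-g_j)w_i\le v(x)\sum_{i\in I_r}(u_i-l_i).$$

Indeed, the terms with $w_i\le0$ are non-positive. If $w_i>0$, then $x_i>l_i$ and $x_j<u_j$, so $g_i-g_j\le v(x)$. Now sum over the classes. □

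### 3.2 Selection Algorithm

**Algorithm 2 (Generalized Gradient Selection [3]).** Let $q\ge2$ be even. Start with $\mathcal C:=\mathcal C(x)$ and $B:=\emptyset$. Repeat the following $q/2$ times, or until $\mathcal C$ is empty:

1. Choose a pair $(i,j)\in\mathcal C$ of largest violation, breaking ties arbitrarily.
2. Add $i$ and $j$ to $B$.
3. Delete $(i,j)$ from $\mathcal C$.

The final set $B$ is $B(x)$.

This is the rule as printed in [3]. To obtain disjoint pairs, as in [1], one deletes in step 3 every pair that contains $i$ or $j$. Our proof covers both versions. It uses only that the first chosen pair has violation $v(x)$, and the following greedy property.

> **(G)** Replacing one entry of a chosen pair by an index outside $B(x)$ never gives a pair in $\mathcal C(x)$ with larger violation.

To see (G), note that such a better pair must have been deleted before the given pair was chosen. It was not itself chosen, since one of its entries lies outside $B(x)$. So it can only have been deleted in the disjoint version, on account of the entry it shares with the given pair. But that would have deleted the given pair too.

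## 4 Convergence of the decomposition method

**Theorem 1.** *Let $\mathcal P$ be decomposable by pairing, and let $(x^k)$ be generated by Algorithm 1 with the selection of Algorithm 2. If the method stops, its last iterate is optimal. Otherwise $f(x^k)\to f^*$, and every limit point of $(x^k)$ is an optimal solution of $\mathcal P$.*

The method stops only if $\mathcal C(x^k)=\emptyset$, and then $x^k$ is optimal by Lemma 1. From now on the sequence is infinite.

### 4.1 Technical Lemmata

**Lemma 2.** *We have $\|g^k-g^{k+1}\|^2\le2L\,\big(f(x^k)-f(x^{k+1})\big)$. In particular, $g^k-g^{k+1}\to0$.*

*Proof.* Put $w:=x^k-x^{k+1}$. The point $x^{k+1}$ minimizes $f$ on the segment joining it to $x^k$, so $w^\top g^{k+1}\ge0$. Therefore

$$f(x^k)-f(x^{k+1})=w^\top g^{k+1}+\tfrac12w^\top Qw\ge\tfrac12w^\top Qw\ge\frac{\|Qw\|^2}{2L},$$

and $Qw=g^k-g^{k+1}$. The left side tends to zero because $f(x^k)$ is non-increasing and bounded below. □

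**Lemma 3.** *Let $(i,j)\in\mathcal C(x^{k+1})$.*

*(a) At least one of $i,j$ lies outside $B^k$.*

*(b) If $g^k_i>g^k_j$, then $(i,j)\in\mathcal C(x^k)$.*

*Proof.* (a) Otherwise, since $A_i=A_j$, the vector $e_j-e_i$ would be a feasible descent direction for the subproblem at its minimizer $x^{k+1}$.

(b) We must show that $x^k_i>l_i$ and $x^k_j<u_j$. By (a), there are two symmetric cases.

Let $i\notin B^k$. Then $x_i^k=x_i^{k+1}>l_i$. Suppose that $x^k_j=u_j$. As $x_j^{k+1}<u_j$, the index $j$ belongs to a pair chosen at $x^k$. An index at its upper bound cannot be a second entry, so this pair has the form $(j,h)$. Since $g^k_i>g^k_j>g^k_h$, the pair $(i,h)$ lies in $\mathcal C(x^k)$ and has larger violation. This contradicts (G).

Let $j\notin B^k$. Then $x^k_j=x^{k+1}_j<u_j$. If $x^k_i=l_i$, then in the same way some pair $(h,i)$ was chosen, and $(h,j)$ contradicts (G). □

### 4.2 Convergence Proof

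Fix $k$. Among the iterations $k,\dots,k+m^2$ there are two, say $t<t'$, with the same first chosen pair $(i,j)$. This pair belongs to $\mathcal C(x^{t'})$, but by Lemma 3(a) not to $\mathcal C(x^{t+1})$. So there is a $p$ with $t<p<t'$ such that

$$(i,j)\in\mathcal C(x^{p+1})\setminus\mathcal C(x^p).$$

Lemma 3(b) gives $g^p_i\le g^p_j$, and hence

$$v(x^t)=g^t_i-g^t_j\le(e_i-e_j)^\top(g^t-g^p)\le\sqrt2\,\|g^t-g^p\|.$$

By monotonicity, Lemma 1 and the triangle inequality,

$$f(x^{k+m^2})-f^*\ \le\ f(x^t)-f^*\ \le\ \sqrt2\,D\sum_{\tau=k}^{k+m^2-1}\|g^\tau-g^{\tau+1}\|. \tag{2}$$

The sum has $m^2$ terms, so it tends to zero as $k\to\infty$ by Lemma 2. Thus $f(x^k)\to f^*$. Every limit point is feasible and, by continuity, has value $f^*$. This proves Theorem 1. □

## 5 Final remarks and open problems

Theorem 1 contains the convergence theorem of [3] and shows that assumption (1) is unnecessary. We add two remarks, neither of which is needed for the proof.

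**A convergence rate.** Put $K:=4LD^2m^2$ and $\Delta_\mu:=f(x^{\mu m^2})-f^*$. Inequality (2), the Cauchy–Schwarz inequality and Lemma 2 give

$$\Delta_{\mu+1}^2\le K(\Delta_\mu-\Delta_{\mu+1}).$$

With $M:=\max\{\Delta_0,2K\}$, induction yields $\Delta_\mu\le M/(\mu+1)$. Indeed, $\Delta_{\mu+1}>M/(\mu+2)$ would force

$$\Delta_\mu>\frac M{\mu+2}+\frac{2M}{(\mu+2)^2}\ge\frac M{\mu+1}.$$

Consequently $f(x^k)-f^*\le m^2M/k$ for all $k\ge1$.

**Property (G) cannot simply be dropped.** One might hope to deduce Theorem 1 from the case $q=2$, since each working set contains a most violating pair. That fact alone is insufficient, even when $Q$ is the identity. Consider

$$f(x)=\tfrac12\|x\|^2+2(x_1+x_2-x_3-x_4)$$

on $[0,1]^2\times[-1,0]^2\times[-1,1]^2$, subject to $\sum_ix_i=0$. For $0<b\le\frac14$, the working sets $\{1,2,3\}$ and $\{2,3,4\}$ produce in turn

$$(2b,0,-b,-b,1,-1)\ \mapsto\ \big(\tfrac b2,\tfrac b2,0,-b,1,-1\big)\ \mapsto\ \big(\tfrac b2,0,-\tfrac b4,-\tfrac b4,1,-1\big).$$

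Each step solves its subproblem, because it leaves no violating pair inside the working set. The two working sets contain the most violating pairs $(1,3)$ and $(2,4)$, respectively. The last point is the first with $b$ replaced by $b/4$. Repeating the steps gives the limit $(0,0,0,0,1,-1)$, which has value $1>f(0)$.

Our rate does not improve with $q$, and it would be useful to have a bound that reflects the benefit of larger working sets. The argument also leaves open whether the whole sequence $(x^k)$ converges when $\mathcal P$ has more than one optimal solution.
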